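# What a zipper remembers: common words, two crossovers and recognition with LZ77

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z$ count the phrases of the LZ77 parsing with an unbounded window. Compression distances between two texts rest on the gain $S=z(A)+z(B)-z(AB)$. We prove that, if $A$ is any fixed text and $B$ comes from a quasi-Bernoulli source without forbidden words, then with high probability $S$ has the order of the number of words common to $A$ and $B$ divided by $\ln^2L$. Here $L$ is the total length, and the additive error is at most $L^\epsilon$. For memoryless $B$ we obtain a formula with the exact constant. For independent samples of two distinct Gibbs sources of full support we deduce the exponent of the gain at all polynomial scales. We confirm the scaling form conjectured by Puglisi, Benedetto, Caglioti, Loreto and Vulpiani, with a Gaussian learning function, and we find a second crossover, fixed by the reverse relative entropy. For these sources recognition by zipping is consistent when the probe has length $L_A^\beta$ with $0<\beta\le1$. For every $\beta>1$ there are Bernoulli sources for which it picks the wrong source with probability tending to one.

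## I. Introduction

A simple way to compare two strings of characters is to compress one after the other and see how much the first helps. The idea needs no model of the data. It has been used for authorship attribution and language trees [1,2], for phylogenies [3], and in the normalized compression distance (NCD) [4]. If $z$ is the number of phrases produced by the Lempel–Ziv algorithm LZ77 [5], the quantity behind these methods is the gain

$$S(A,B)=z(A)+z(B)-z(AB).$$

What does it measure when $A$ and $B$ are independent texts, of lengths $L_A$ and $L_B$?

Ziv and Merhav [6] showed that parsing $B$ with the words of $A$ alone measures the cross entropy of two Markov sources. Their theorem has been extended to decoupled measures [7]. A real zipper, however, also learns $B$ as it reads it. Puglisi, Benedetto, Caglioti, Loreto and Vulpiani [8] argued that it abandons $A$ at a crossover length $L_B\approx L_A^\alpha$, where $\alpha<1$ depends on the relative entropy. They conjectured a scaling form for the transition and proposed $L_A^\alpha$ as the best probe length for recognition.

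Compression distances are commonly computed at $L_B\approx L_A$, far beyond this crossover. There the three terms of $S$ are of order $L_A/\ln L_A$ and their leading parts cancel. The known limit theorems for match lengths [9,10], and for parsing with a fixed preset dictionary [11], do not say what is left.

In this paper we compute what is left. Theorem 1 relates $S$ to the number $J$ of distinct words that occur in both texts. For an arbitrary $A$ and a quasi-Bernoulli $B$ without forbidden words it gives, with high probability,

$$S\asymp \frac{J}{\ln^2 (L_A+L_B)}$$

whenever $J$ is at least a fixed power of the total length. The mean of $J$ was studied by Jacquet [12] and by Jacquet, Milioris and Szpankowski [13], for memoryless and Markov texts of comparable lengths. The exponent $\kappa$ that appears below is theirs. We know of no earlier result of this kind for the LZ77 gain.

For two distinct Gibbs sources of full support and $L_B=L_A^\beta$ we then prove the following.

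- The gain is $L_A^{\gamma(\beta)+o(1)}$ for an explicit function $\gamma$ with two crossovers. In particular the NCD tends to 1 at a polynomial rate that is symmetric in the sources (Theorem 2).
- At the first crossover the scaling form of [8] holds, with a Gaussian profile (Theorem 3).
- For memoryless $B$, the gain beyond the second crossover has an explicit leading term, which can exceed $z(A)$ (Theorem 4).
- Recognition works for all pairs of sources if and only if $\beta\le1$ (Theorem 5).

Section II fixes the definitions. Section III proves the main theorem. Section IV applies it to the learning process and Section V to recognition. Section VI lists what remains open.

## II. Basic concepts

The alphabet is finite and has at least two letters. We write $X_i^j=X_i\cdots X_j$, and $F(X)$ for the set of factors (subwords) of $X$, including the empty word. Thus $J=|F(A)\cap F(B)|$. A word $w$ *occurs at* $i$ if $X_{i+1}^{i+|w|}=w$. Random texts are prefixes of infinite stationary sequences. Throughout,

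$$L=L_A+L_B,\qquad n=\lceil\ln L\rceil,$$

and $L$ is large. The constants $c,C>0$ depend only on the sources, and in Sections IV and V also on $\beta$. The $\sigma$-field $\mathcal F_i$ is generated by $A$ and $B_1^i$.

### A. Sources

A stationary source $q$ is *quasi-Bernoulli* if every letter has positive probability and, for all words $u,v$,

$$K^{-1}q(u)q(v)\le q(uv)\le Kq(u)q(v). \tag{1}$$

Given any past, the law of the future is then within a factor $K$ of $q$. Such a source is ergodic. Memoryless sources have $K=1$.

Put $\lambda=\min_aq(a)/K$ and $\theta=1-\lambda$. By (1) and stationarity, for every letter $a$,

$$\lambda q(w)\le q(wa),\,q(aw)\le\theta q(w). \tag{2}$$

The *mass* of a set $D$ of words, of any lengths, is $q(D)=\sum_{w\in D}q(w)$. A *chain* is a set of words totally ordered by the prefix relation, or by the suffix relation. We use three consequences of (2).

- **(M1)** A chain of words of probability at most $\eta$ has mass at most $C\eta$.
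- **(M2)** Let $1/L\le\eta\le1$ and fix one character of a text. The words of probability at most $\eta$ with an occurrence containing that character have mass at most $Cn\eta$. Indeed, grouping them by starting point gives the bound $C\sum_k\min(\eta,\theta^k)$.
- **(M3)** The factors of texts of total length $O(L)$ have mass at most $\sum_k\min(1,CL\theta^k)\le Cn$.

A *Gibbs source* is the equilibrium state of a Hölder potential on the full shift. Examples are Bernoulli schemes and Markov chains of any order with positive transition probabilities. We use the following standard facts [14,15] about Gibbs sources $p,q,\mu$.

- **(G1)** The source $p$ is quasi-Bernoulli, and $-\ln p(Y_1^k)$ is within a constant of a Birkhoff sum of a Hölder function. Divided by $k$, it converges $\mu$-a.s. to a constant $H(\mu|p)$. This exceeds the entropy $H(\mu|\mu)$ unless $\mu=p$.
- **(G2)** Gibbs sources are $\psi$-mixing. Hölder Birkhoff sums obey the functional central limit theorem, and the variance vanishes only if the centred sums are bounded.
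- **(G3)** The pressure $\mathcal P(s,r)=\lim_k k^{-1}\ln\sum_{|w|=k}p(w)^sq(w)^r$ is convex and analytic. For each $(s,r)$ there is a Gibbs source $\mu$ with $\mu(w)\asymp p(w)^sq(w)^re^{-|w|\mathcal P(s,r)}$, and $\nabla\mathcal P(s,r)=-(H(\mu|p),H(\mu|q))$.

The source of $B$ is always $q$, with entropy $h_B$.

### B. The zipper

After reading $X_1^i$, the zipper copies the longest continuation that is a factor of $X_1^i$ and adds one character. This is one phrase. The number of phrases is $z(X)$, the last one being possibly incomplete. With codewords of fixed length, as in [5], $z$ is proportional to the size of the compressed file.

More generally, a *dictionary* for an infinite sequence $X$ is an increasing family of finite sets of words $D_i\supset F(X_1^i)$, each closed under taking factors. The phrase starting at $i$ ends at

$$\tau(i)=\min\{j>i:\ X_{i+1}^j\notin D_i\}.$$

Let $f(a,e)$ be the number of points of the orbit $a,\tau(a),\tau^2(a),\dots$ that are smaller than $e$. The quantity

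$$g(j,e)=f(j,e)-f(j+1,e)$$

is what one gains by being one character ahead.

**Lemma 1.** (a) We have $g(j,e)\in\{0,1\}$, and $g(j,e)=0$ for $j\ge e$. For $a\le b\le e$,

$$0\le f(a,b)+f(b,e)-f(a,e)\le1. \tag{3}$$

(b) Let $D_i\subset D_i'$ be two dictionaries, with primes referring to the second. Call $j$ *marked* if $X_{i+1}^j\in D_i'\setminus D_i$ for some $i$ in the $\tau'$-orbit of $a$. Then

$$f(a,e)-f'(a,e)=\sum_{j\text{ marked}}g(j,e). \tag{4}$$

Different marked positions correspond to different words $X_{i+1}^j$.

*Proof.* (a) The sets $D_i$ increase and are closed under factors, so $\tau$ is nondecreasing. Hence $f(\cdot,e)$ is nonincreasing. Since $j+1\le\tau(j)$, we get $g\in\{0,1\}$. The first point $i\ge b$ of the orbit of $a$ lies in $[b,\tau(b)]$, and $f(a,e)=f(a,b)+f(i,e)$. This gives (3).

(b) For $i<e$ we have $f(i,e)-f(\tau'(i),e)=1+\sum_{\tau(i)\le j<\tau'(i)}g(j,e)$. Sum this over the points $i<e$ of the $\tau'$-orbit. The left side telescopes to $f(a,e)$. The intervals $[\tau(i),\tau'(i))$ are disjoint and make up the marked set, so (4) follows. A word used at $i$ belongs to $D_{\tau'(i)}$, so it is never used again. ∎

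Part (a) is the familiar monotonicity of greedy parsing; see for instance [11]. Identity (4) has the form of the performance difference identity of dynamic programming [16].

### C. Frequent words and long matches

Let $G_t$ be the event that every word with $q(w)\ge\eta_t:=n^3/t$ is a factor of $B_1^t$. Let $\mathcal E$ be the event that $B_{i+1}^{i+n^2}\notin F(AB_1^i)$ for all $0\le i\le L$.

**Lemma 2.** Let $q$ be quasi-Bernoulli and $A$ fixed. With probability at least $1-e^{-cn^2}$, the event $\mathcal E$ and all the events $G_t$, $1\le t\le L$, hold. On $G_t$, uniformly in $L^\epsilon\le t\le L$ for fixed $\epsilon>0$,

$$q(F(B_1^t))=(1+o(1))\frac{\ln t}{h_B}. \tag{5}$$

*Proof.* By (2), $\mathcal E$ fails with probability at most $CL^2\theta^{n^2}$. The event $G_t$ is trivial for $t<n^3$. Otherwise there are at most $CnL$ words with $q(w)\ge\eta_t$, each of length at most $Cn$. By (1), such a word is absent from $\lfloor t/(Cn)\rfloor$ disjoint windows with probability at most $\exp(-\eta_t\lfloor t/(Cn)\rfloor/K)\le e^{-cn^2}$.

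The words with $q(w)\ge e^{-y}$ have mass $\mathbb E\min\{k:q(B_1^k)<e^{-y}\}$. This is asymptotic to $y/h_B$, by the Shannon–McMillan–Breiman theorem, (2) and dominated convergence. Taking $e^{-y}=\eta_t$ gives the lower bound in (5). Taking $e^{-y}=1/t$ gives the upper bound, because the remaining factors form $t$ chains and have mass $O(1)$. ∎

## III. Data compression and common words

Put $D_t=F(B_1^t)$ and

$$m_t=q(D_t),\qquad m_t'=q(D_t\cup F(A)),\qquad\Delta_t=m_t'-m_t.$$

For a fresh sample of $q$, the mean length of a phrase at time $t$ is $m_t$ without $A$ and $m_t'$ with it. New common words appear at a rate of about $\Delta_t$. The natural guesses for $S$ and $J$ are therefore

$$\Gamma=\sum_{0\le t<L_B}\Big(\frac1{m_t}-\frac1{m_t'}\Big)=\sum_{0\le t<L_B}\frac{\Delta_t}{m_tm_t'},\qquad \Lambda=\sum_{0\le t<L_B}\Delta_t .$$

The difficulty is that $\Gamma$ can be smaller than either phrase count by a power of $L$. Estimating the two counts separately is then of no use. Moreover, the two parsings fall out of step whenever $A$ is used.

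We write $\Theta_k$ for a factor, possibly random, between $K^{-k}(1-C/n)$ and $K^k(1+C/n)$. For a memoryless source $\Theta_k=1+O(1/n)$.

**Theorem 1.** Let $B$ be emitted by a quasi-Bernoulli source $q$, and let $A$ be any fixed text. With probability at least $1-C/n$,

$$S=\Theta_4\,\Gamma+O(n^C),\qquad J=\Theta_1\,\Lambda+O(n^C). \tag{6}$$

With the same probability, for every $\epsilon>0$ and $L\ge L_0(q,\epsilon)$,

$$c\,\frac J{\ln^2L}-L^\epsilon\le S\le C_\epsilon\frac J{\ln^2L}+L^\epsilon. \tag{7}$$

No constant depends on $A$ or on the ratio of the two lengths.

The proof occupies the rest of this section.

### A. Reduction to short blocks

Let $F_*(A)$ be the set of factors of $A$ of length less than $n^2$, and put $D_i'=D_i\cup F_*(A)$. In the proof we redefine $m_t'=q(D_t')$. This changes $\Gamma$ and $\Lambda$ by $O(L^2\theta^{n^2})=o(1)$. On $\mathcal E$, replacing $F(A)$ by $F_*(A)$ does not change $J$.

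Let $f,f',f''$ be the phrase counts of $B$ for the dictionaries $D_i\subset D_i'\subset F(AB_1^i)$. Then $z(B)=f(0,L_B)$, and $z(AB)-z(A)=f''(0,L_B)+O(1)$ by (3).

On $\mathcal E$, a word of $F(AB_1^i)\setminus D_i'$ that occurs at $i\le L$ is shorter than $n^2$ and has an occurrence across the junction of $A$ and $B$. There are at most $n^4$ such *junction words*. By Lemma 1(b),

$$S=f(0,L_B)-f'(0,L_B)+O(n^4)\quad\text{on }\mathcal E. \tag{8}$$

In Subsections A to C we fix $t$ with $n^{30}\le t\le L_B$, a length $1\le\ell\le t/n^{20}$, and a past $B_1^t$ for which $G_t$ holds. We write $\mathbb E_t$ for the expectation given this past, and set

$$e_0=t+\ell,\qquad R=n^2,\qquad\rho=n^{-17},\qquad W=D_t'\setminus D_t.$$

We drop the index $t$ from $\eta,m,m',\Delta$. Note that $(\ell+R)\eta\le2\rho$, and that $1\le m\le m'\le Cn$ by (M3).

Every word outside $D_t$ has probability less than $\eta$, and each character read adds one chain to the dictionary. By (M1), the masses of $D_i$ and $D_i'$ are therefore $m+O(\rho)$ and $m'+O(\rho)$ for $t\le i\le e_0+R$.

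We need a form of Wald's identity. Consider any dictionary determined by the past, whose mass on $[a,e]$ is $\bar m+O(\rho)$ with $1\le\bar m\le Cn$. By (1), a phrase starting in $[a,e]$ has conditional mean length $\Theta_1\bar m$. In the parsing started at $a$, the phrases that start before $e$ have total length between $e-a$ and $\tau(e)-a$. Whether a phrase starts at $i$ is known at time $i$. Hence

$$\mathbb E[f(a,e)\mid\mathcal F_a]=\Theta_1\,\frac{e-a+O(n)}{\bar m}. \tag{9}$$

### B. The value of one character

The central step shows that a lead of one character is worth about $1/m$ phrases, *whatever the past*. We need this uniformity because the pasts in which $A$ has just been used are rare. We average over the end point and put

$$\bar g(j)=\frac1R\sum_{e=e_0+1}^{e_0+R}g(j,e).$$

**Lemma 3.** For $t\le j\le e_0$ we have $\mathbb E[\bar g(j)\mid\mathcal F_j]=\Theta_2/m$.

*Proof.* Fix $B_1^j$ and let $Y=B_{j+1}B_{j+2}\cdots$. Since $\bar g(j)\ge0$, by (1) it is enough to show that its mean is $\Theta_1/m$ when $Y$ has the stationary law $q$.

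Let $\phi(v,Y)$ be the number of phrases starting in $[0,v)$ when $Y$ is parsed with the dictionary $D_j\cup F(Y_1^u)$, $u\ge0$. Let $\bar\phi(v)$ be its mean, and let $T$ be the shift.

Take $\delta\in\{0,1\}$ and $e_0<e\le e_0+R$. The numbers $f(j+\delta,e)$ and $\phi(e-j-\delta,T^\delta Y)$ count phrases of the same text. The dictionary of the first has, at step $u$, the extra words

$$U_u=D_{j+\delta+u}\setminus\big(D_j\cup F(Y_{\delta+1}^{\delta+u})\big).$$

Each extra word has probability less than $\eta$ and has an occurrence containing the character $B_{j+1}$. Thus $q(U_u)\le Cn\eta$ by (M2).

By Lemma 1(b), the two counts differ by at most the number of pairs $(u,w)$ such that $w\in U_u$ occurs at $j+\delta+u<e$. The set $U_u$ is known at that time. By (1), the expected difference is at most $C(\ell+R)n\eta=O(n\rho)$.

Since $Y$ and $TY$ have the same law,

$$\mathbb E\,g(j,e)=\bar\phi(e-j)-\bar\phi(e-j-1)+O(n\rho).$$

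The average over $e$ telescopes. With $v=e_0-j$,

$$\mathbb E\,\bar g(j)=\frac{\bar\phi(v+R)-\bar\phi(v)}R+O(n\rho).$$

The auxiliary dictionary also has mass $m+O(\rho)$. By (3) and (9), the numerator is $\Theta_1(R+O(n))/m+O(1)$. Since $R=n^2$ and $m\le Cn$, the right side equals $\Theta_1/m$. ∎

### C. The gain in one block

Put $S_\circ=f(t,e_0)-f'(t,e_0)$ and $J_\circ=|W\cap D_{e_0}|$. Both are $\mathcal F_{e_0}$-measurable.

**Lemma 4.** We have

$$\mathbb E_tS_\circ=\Theta_4\frac{\ell\Delta}{mm'}+O(n^2),\qquad\mathbb E_tJ_\circ=\Theta_1\ell\Delta+O(n^C),$$

$$\mathbb E_t(S_\circ^2+J_\circ^2)\le C\big((\ell\Delta)^2+n^8\big).$$

*Proof.* **The mean of $S_\circ$.** Average (4), with $a=t$, over $e_0<e\le e_0+R$. The left side is $S_\circ+O(R)$. On the right, the positions $j>e_0$ contribute at most $R$. Whether $j$ is marked is known at time $j$. If $M$ is the number of marked $j\le e_0$, Lemma 3 therefore gives

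$$\mathbb E_tS_\circ=\Theta_2\,\mathbb E_tM/m+O(n^2).$$

Up to $n^2$, the number $M$ is the sum of $\tau'(i)-\tau(i)$ over the points $i<e_0$ of the $\tau'$-orbit of $t$. Each term has conditional mean $\Theta_1\Delta_i$ given $\mathcal F_i$.

Now $\Delta-\Delta_i=q(W\cap D_i)$. A word of $W$ occurs at some position in $[t,i)$ with probability at most $K\ell\eta=O(\rho)$. The other words of $W\cap D_i$ have an occurrence containing $B_{t+1}$, so their mass is $O(n\eta)$ by (M2). Hence $\sum_{t\le i<e_0}\mathbb E_t(\Delta-\Delta_i)=O(\rho\ell\Delta+1)$. With (9) we obtain

$$\mathbb E_tM=\Theta_1\big(\Delta\,\mathbb E_tf'(t,e_0)+O(\rho\ell\Delta+1)\big)+O(n^2)=\Theta_2\frac{\ell\Delta}{m'}+O(n^2).$$

**The mean of $J_\circ$.** Let $X_w$ be the number of $i\in[t,e_0)$ at which $w$ occurs, and let $Q=\sum_{w\in W}X_w$. Then $\mathbb E_tQ=\Theta_1\ell\Delta$. Allowing for words across the two ends of the block,

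$$J_\circ=\#\{w\in W:X_w\ge1\}+O(n^4).$$

This gives the upper bound.

For the lower bound choose $k_0=O(\ln n)$ with $\theta^{k_0}\le1/n$. At most $n^C$ words of $W$ have a period at most $k_0$, where the length of a word counts as a period. Each has $\mathbb E_tX_w\le1$, so we may discard them.

Two occurrences of any other word $w$ are at a distance $d>k_0$. Given the text up to the end of the first, the second has probability at most $\theta^d$ if $d<|w|$, and at most $K\eta$ otherwise. Thus $\mathbb E_t\binom{X_w}2\le(C/n)\,\mathbb E_tX_w$. The inequality $\mathbf 1\{X\ge1\}\ge X-\binom X2$ finishes this part.

**Second moments.** We have $0\le S_\circ\le Q$ by (4), and $J_\circ\le Q+Cn^4$. Write $Q=\sum_i\xi_i$, where $\xi_i\le n^2$ counts the words of $W$ occurring at $i$. The variable $\xi_i$ is $\mathcal F_{i+n^2}$-measurable, and $\mathbb E[\xi_i\mid\mathcal F_i]\le K\Delta$. Separating the pairs at distance less than $n^2$ from the others gives $\mathbb E_tQ^2\le C(\ell\Delta)^2+Cn^4\ell\Delta$. ∎

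### D. Summing over the blocks

Let $t_0=n^{30}$ and $t_{k+1}=t_k+\ell_k$, where $\ell_k=\lfloor t_k/n^{20}\rfloor$ and the last block is cut at $L_B$. There are $O(n^{21})$ blocks. Let $S_k,J_k$ be their variables $S_\circ,J_\circ$. The first $t_0$ characters contribute $O(n^C)$ to every quantity in (6), which also settles the case $L_B\le t_0$. By (3) and (8), on $\mathcal E$,

$$S=\sum_kS_k+O(n^C),\qquad J=\sum_kJ_k+O(n^C).$$

The sequences $\Delta_t$ and $\Delta_t/(m_tm_t')$ are nonincreasing, and $\ell_{k+1}\le(1+1/n)\ell_k$. Their Riemann sums over the blocks therefore equal $\Lambda$ and $\Gamma$, up to a factor $1+O(1/n)$ and an error $O(n^C)$. When all the $G_{t_k}$ hold, Lemma 4 shows that the conditional means of the $S_k$ and of the $J_k$ add up to the right sides of (6).

It remains to bound the fluctuations. Let $Z_k$ be either $S_k$ or $J_k$, and put

$$a_k=n^{24}+\sum_{i<t_k}\Delta_i\ \ge\ n^{24}+n^{20}\ell_k\Delta_{t_k}.$$

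The variables $\mathbf 1_{G_{t_k}}(Z_k-\mathbb E_{t_k}Z_k)/a_k$ are martingale differences. By Lemma 4 each has variance $O(n^{-40})$. By Doob's inequality, all their partial sums are at most $n^{-3}$ in absolute value, except with probability $O(n^{-13})$. The $a_k$ are nondecreasing, so summation by parts gives

$$\Big|\sum_k\mathbf 1_{G_{t_k}}(Z_k-\mathbb E_{t_k}Z_k)\Big|\le2n^{-3}(\Lambda+n^{24}).$$

By (M3), $\Lambda\le Cn^2\Gamma$. This error is therefore absorbed in (6), which now follows from Lemma 2.

Finally, (5) gives $\Gamma\le CL^{\epsilon/2}+C_\epsilon\Lambda/n^2$. Together with $\Gamma\ge c\Lambda/n^2$, this turns (6) into (7). ∎

## IV. Relative entropies and learning

From now on $A$ and $B$ are independent samples of Gibbs sources $p$ and $q$, with entropies $h_A$ and $h_B$. We choose $K$ and $\theta$ valid for both. Put $x=\ln L_A$, $y=\ln L_B$ and

$$H=H(q|p)=h_B+d(B\|A),\qquad H'=H(p|q)=h_A+d(A\|B),$$

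$$\alpha=h_B/H,\qquad\alpha'=h_A/H',$$

where $d$ is the relative entropy per character. Both $\alpha$ and $\alpha'$ are less than 1 unless $p=q$.

Consider the $z(AB)-z(A)$ phrases of $AB$ that start in $B$. Let $N$ be the number of those whose copied part cannot be found in the portion of $B$ already read. The *learning function* is the fraction

$$P(L_A,L_B)=\frac N{z(AB)-z(A)}.$$

### A. The three regimes

Define $r(s)$ by $\mathcal P(s,r(s))=0$. For Bernoulli schemes this equation reads $\sum_ap(a)^sq(a)^r=1$. In geometry such a graph is called a Manhattan curve [17]. By (G3), $r$ is convex and decreasing, with

$$r(0)=1,\qquad r(1)=0,\qquad r'(0)=-1/\alpha,\qquad r'(1)=-\alpha'.$$

Put

$$\gamma(\beta)=\min_{0\le s\le1}\big(s+\beta r(s)\big)>0.$$

The slopes at the two ends show that

$$\gamma(\beta)\ \begin{cases}=\beta,&0<\beta\le\alpha,\\<\min(\beta,1),&\alpha<\beta<1/\alpha',\\=1,&\beta\ge1/\alpha'.\end{cases} \tag{10}$$

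**Theorem 2.** Let $p,q$ be Gibbs sources, let $\beta>0$, and let $L_B=\lfloor L_A^\beta\rfloor$ with $L_A\to\infty$. In probability, each of $S$, $J$ and $N$ equals $L_A^{\gamma(\beta)+o(1)}$, and

$$P(L_A,L_B)=L_A^{\gamma(\beta)-\beta+o(1)}.$$

With probability tending to one, both $S(A,B)$ and $S(B,A)$ lie between $cJ/\ln^2L$ and $CJ/\ln^2L$.

*Proof.* Let $s$ be a minimizer and $r=r(s)$. Let $\mu$ be the source with $\mu(w)\asymp p(w)^sq(w)^r$ given by (G3).

A word $w$ is common to the two texts with probability at most $\min(1,L_Ap(w))\min(1,L_Bq(w))\le CL_A^sL_B^r\mu(w)$. Words of length at least $n^2$ contribute $o(1)$ to $\mathbb EJ$. Hence $\mathbb EJ\le Cn^2L_A^{\gamma(\beta)}$, and Markov's inequality gives the upper bound on $J$.

For the lower bound put $H_p=H(\mu|p)$, $H_q=H(\mu|q)$ and $v=\min(1/H_p,\beta/H_q)$. We have $r'(s)=-H_p/H_q$. By minimality, the two terms defining $v$ are equal if $0<s<1$. If $s=0$ then $v=\beta/H_q$, and if $s=1$ then $v=1/H_p$. In every case

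$$v\,(sH_p+rH_q)=\gamma(\beta).$$

Let $k=\lfloor(1-2\epsilon)vx\rfloor$. Consider the words of length $k$ for which $-\ln p(w)$ and $-\ln q(w)$ are within a factor $1\pm\epsilon$ of $kH_p$ and $kH_q$. By (G1) their total $\mu$-probability tends to 1. Each has $\mu(w)\le CL_A^{-(1-3\epsilon)\gamma(\beta)}$, so there are at least $cL_A^{(1-3\epsilon)\gamma(\beta)}$ of them. They satisfy $p(w)\ge L_A^{-1+\epsilon}$ and $q(w)\ge cL_B^{-1+\epsilon}$. By Lemma 2, applied to each text, all of them are common with probability tending to one. This proves the claim for $J$.

The claims for $S$ follow from (7), applied conditionally on either text.

On $\mathcal E$, phrases starting in $B$ have length at most $n^2$. The copied parts counted by $N$ are distinct common words or junction words, so $N\le J+n^4$. Identity (4), started at the first phrase boundary in $B$, gives $S\le n^2(N+2)$. Finally $L_B/n^2-1\le z(AB)-z(A)\le L_B$. These bounds give the claims for $N$ and $P$. ∎

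The last statement of Theorem 2 is a symmetry of information for LZ77, up to a constant factor. For equal lengths, the NCD computed from phrase counts satisfies

$$1-\mathrm{NCD}(A,B)=\frac S{\max(z(A),z(B))}=L^{\kappa-1+o(1)},\qquad\kappa=\gamma(1).$$

The exponent $\kappa$ is symmetric in the two sources, and $\kappa<1$ exactly when they differ. For Bernoulli schemes emitting 0 with probabilities $a$ and $1-a$, symmetry gives $\kappa=-2\ln2/\ln(a(1-a))$. For the pair $(0.3,0.7)$ considered in [8], $\alpha\approx0.643$ and $\kappa\approx0.888$.

### B. The first crossover

Near $\beta=\alpha$ we compare match lengths with log-probabilities, following Kontoyiannis [10]. This part does not use Theorem 1. Put $U_k=-\ln p(B_1^k)$, $V_k=-\ln q(B_1^k)$ and

$$\sigma^2=\lim_k k^{-1}\operatorname{Var}(V_k-\alpha U_k).$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** Let $p\ne q$ be Gibbs sources. Then $\sigma>0$. If $L_A\to\infty$ and $(\alpha x-y)/\sqrt{x+y}\to u\in\mathbb R$, then in probability

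$$P(L_A,L_B)\to\Phi\big(u\sqrt{H+h_B}\,/\sigma\big). \tag{11}$$

Moreover, for any two Gibbs sources, equal or not, and $L_B=\lfloor L_A^\beta\rfloor$ with $\beta>0$, in probability

$$z(AB)-z(A)=\frac{(1+o(1))\,L_B}{\max(x/H,\ y/h_B)}. \tag{12}$$

Formula (11) is the scaling form conjectured in [8], with the two logarithms arranged so that the crossover is at $L_B=L_A^\alpha$. Its shape is universal, while its width depends on the sources.

*Proof.* If $\sigma=0$, then $q(w)\asymp p(w)^\alpha$ by (G2). This is impossible, because $\sum_{|w|=k}p(w)^\alpha\ge\theta^{-(1-\alpha)k}\to\infty$.

**Match lengths.** Let $M_A(i)$ and $M_B(i)$ be the lengths of the longest words of $F(A)$ and of $D_i$ that occur at $i$ in $B$. Put

$$\nu_A(i)=\min\{k:p(B_{i+1}^{i+k})<1/L_A\},\qquad\nu_B(i)=\min\{k:q(B_{i+1}^{i+k})<1/L_B\}.$$

Both are at most $Cn$. By Lemma 2 and (2), with high probability $M_A(i)\ge\nu_A(i)-C\ln n$ and $M_B(i)\ge\nu_B(i)-C\ln n$ for all $L_B/n^4\le i<L_B$.

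Conversely, a union bound over the positions of $A$ gives $\Pr(M_A(i)\ge\nu_A(i)+k)\le\theta^k$. The possible values of $B_{i+1}^{i+\nu_B(i)+k}$ form a prefix-free set, so at most $i$ of them lie in $D_i$. Each has probability at most $\theta^k/L_B$. Hence $\Pr(M_B(i)\ge\nu_B(i)+k)\le K\theta^k$.

By Markov's inequality, with high probability all but $L_B/n^3$ positions $i<L_B$ satisfy

$$|M_A(i)-\nu_A(i)|+|M_B(i)-\nu_B(i)|\le C\ln n .$$

On $\mathcal E$, the phrases that start at the other positions or copy junction words are negligible, both in number and in total length. Every remaining complete phrase has length $\max(\nu_A,\nu_B)+O(\ln n)$. It is counted by $N$ if $\nu_A-\nu_B>C\ln n$, and it is not counted if $\nu_A-\nu_B<-C\ln n$.

**One position.** At $i=0$ we have $U_{\nu_A}=x+O(1)$ and $V_{\nu_B}=y+O(1)$. Thus $\nu_A\sim x/H$ and $\nu_B\sim y/h_B$ in probability.

In the regime of (11), the functional central limit theorem places both times within $O(\sqrt n)$ of $k=\lfloor x/H\rfloor$. Over that range the centred sums vary by $o(\sqrt n)$. Both statements hold in probability, and so does

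$$h_B(\nu_A-\nu_B)=\alpha x-y+(V_k-\alpha U_k)+o(\sqrt n).$$

The term in parentheses on the right is asymptotically normal with variance $\sigma^2x/H$, and $x+y\sim(1+\alpha)x$. So the probabilities of the two events $\nu_A-\nu_B>\pm C\ln n$ both tend to the limit in (11).

Deleting the first $\lceil\ln n\rceil$ characters changes $\nu_A$ and $\nu_B$ by $O(\ln n)$. By $\psi$-mixing, all these limits therefore hold at every position $i$, conditionally on $\mathcal F_i$ and uniformly in the past.

**Along the parsing.** Let $E_i$ be events determined by the $Cn$ characters after $i$. The sum

$$\sum_{i<L_B}\mathbf 1\{\text{a phrase starts at }i\}\,\big(\mathbf 1_{E_i}-\Pr(E_i\mid\mathcal F_i)\big)$$

has second moment $O(nL_B)$, since terms more than $Cn$ apart are orthogonal. It is negligible compared with the number of phrases. Taking for $E_i$ the events $\nu_A(i)-\nu_B(i)>\pm C\ln n$ proves (11). For (12), take the event that $\max(\nu_A(i),\nu_B(i))$ is not within a factor $1\pm\epsilon$ of $\max(x/H,y/h_B)$, and add up the phrase lengths. ∎

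### C. Beyond the second crossover

For $\beta>1/\alpha'$, the text $B$ is long enough to contain typical words that occur only once in $A$. The exponent of the gain is then 1 whatever the sources, and they differ only in the prefactor.

**Theorem 4.** Let $q$ be memoryless with positive letter probabilities, and let $p$ be a Gibbs source, possibly equal to $q$. Let $L_B=\lfloor L_A^\beta\rfloor$ with $\beta>1$ and $\beta\ge1/\alpha'$. Then in probability

$$\frac{\ln L_A}{L_A}\,S\ \to\ \frac{h_B^2}{H'}\Big(\alpha'-\frac1\beta\Big). \tag{13}$$

*Proof.* Fix $0<b\le\beta$ and let $t=\lfloor L_A^b\rfloor$. We first show that, in probability,

$$\frac{J(A,B_1^t)}{xL_A}\to\chi(b):=\Big(\frac b{H'}-\frac1{h_A}\Big)_+ . \tag{14}$$

At a position $i<L_A$ of the infinite continuation of $A$, let $M(i)$ be the length of the longest match in $B_1^t$. Let $M^0(i)$ be the length of the longest match at an earlier position of $A$, overlaps allowed. Counting each word at its first occurrence in $A$ gives

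$$J(A,B_1^t)=1+\sum_{i<L_A}\big(\min(M(i),L_A-i)-M^0(i)\big)_+ .$$

By (G1), a word of length $k$ drawn from $p$ typically has $q$-probability $e^{-k(H'+o(1))}$ and $p$-probability $e^{-k(h_A+o(1))}$. It follows that $M(i)/x\to b/H'$ and $M^0(i)/x\to1/h_A$ in probability, uniformly for $L_A/n\le i<L_A$:

- Both lower bounds come from Lemma 2.
- The upper bound for $M$ is a union bound over the positions of $B_1^t$.
- Given $A_1^i$, each earlier position prescribes a single word of length $k$, even when the match overlaps. A typical word has conditional probability at most $Ke^{-k(h_A-o(1))}$, so a union bound gives the upper bound for $M^0$.

Since $\Pr(M(i)\ge k)\le t\theta^k$, the summands divided by $x$ are uniformly integrable. This proves (14). By (6) with $K=1$, the same limit holds for $(xL_A)^{-1}\sum_{i<t}\Delta_i$.

Now fix $0<\epsilon<\beta-1$. For $i\ge L_A^{1+\epsilon}$, Lemma 2 and (M1) give $\Delta_i\le CL_A\eta_i\to0$. By (5), $m_im_i'\sim(\ln i/h_B)^2$ uniformly in this range. Splitting $[1+\epsilon,\beta]$ into short intervals, we find that these $i$ contribute

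$$h_B^2\int_{1+\epsilon}^\beta b^{-2}\,d\chi(b)+o(1)$$

to $x\Gamma/L_A$. The indices $i<L_A^{1/2}$ contribute $o(1)$. The remaining ones contribute at most $C\chi(1+\epsilon)+o(1)$, and $\chi(1+\epsilon)\le\epsilon/H'$.

Let $\epsilon\to0$. Since $d\chi=db/H'$ for $b>1/\alpha'$ and $\chi=0$ below, $x\Gamma/L_A$ tends to the right side of (13). Theorem 1 with $K=1$ concludes the proof. ∎

The argument for (12), with no first text, gives the classical law $z(A)\sim h_AL_A/\ln L_A$. So (13) reads

$$\frac S{z(A)}\to\Big(\frac{h_B}{H'}\Big)^2\Big(1-\frac1{\alpha'\beta}\Big).$$

If $H'<h_B$ and $\beta$ is large, this limit exceeds 1. In that case $z(AB)<z(B)$ with high probability: putting an independent text in front of $B$ lowers the total number of phrases.

## V. The problem of recognition

Take a reference text $A^*$ from $q$ and a reference text $A$ from $p\ne q$, both of length $L_A$. Take a probe $B$ from $q$, of length $\lfloor L_A^\beta\rfloor$ with $\beta>0$. The three texts are independent. The rule of [1,2,8] attributes $B$ to the reference $X$ with the smaller value of $z(XB)-z(X)$, that is, with the larger gain.

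We say that the rule *succeeds* if it chooses $A^*$ with probability tending to one. It *fails* if it chooses $A$ with probability tending to one.

**Theorem 5.** Let $p\ne q$ be Gibbs sources.

1. The rule succeeds for every $\beta<1/\alpha'$, and in particular for every $\beta\le1$.
2. Let $q$ be memoryless. If $h_Ah_B\le H'^2$, the rule succeeds for every $\beta$. Otherwise it succeeds for $\beta<\beta^*$ and fails for $\beta>\beta^*$, where
$$\beta^*=\frac{H'(h_B-H')}{h_Ah_B-H'^2}.$$
3. For every non-uniform memoryless $q$ with positive letter probabilities and every $\beta>1$, there is a memoryless $p$ for which the rule fails.

*Proof.* 1. If $\beta\le\alpha$, then by (12) the two costs are asymptotic to $h_BL_B/x$ for $A^*$ and $HL_B/x$ for $A$, and $h_B<H$. If $\alpha<\beta<1/\alpha'$, then by Theorem 2 the two gains have exponents $\min(\beta,1)$ and $\gamma(\beta)$. The second is smaller by (10).

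2. By part 1 we may assume $\beta\ge1/\alpha'$. Apply Theorem 4 to both references. The difference $S(A,B)-S(A^*,B)$, multiplied by $x/(h_BL_A)$, tends to

$$\frac{h_B}{H'}\Big(\alpha'-\frac1\beta\Big)-\Big(1-\frac1\beta\Big).$$

This is an affine function of $1/\beta$. It is negative at $1/\beta=\alpha'$, and it equals $h_Ah_B/H'^2-1$ at $1/\beta=0$. If the latter value is not positive, the function is negative for all $\beta\ge1/\alpha'$. Otherwise it changes sign exactly once, at $\beta^*$.

3. Take $p(a)\propto q(a)^{1+\epsilon}$. Then $H'=h_B-\epsilon\operatorname{Var}_q(\ln q(B_1))+O(\epsilon^2)$, and the variance is positive. Also $H'-h_A=d(A\|B)=O(\epsilon^2)$. Hence $h_Ah_B-H'^2=H'(h_B-H')+O(\epsilon^2)$ is positive for small $\epsilon>0$, and $\beta^*\to1$ as $\epsilon\to0$. ∎

As an example, let $q$ and $p$ emit 0 with probabilities $0.7$ and $0.8$. The two crossovers are at $\alpha\approx0.96$ and $1/\alpha'\approx1.05$. The rule fails for $\beta>\beta^*\approx1.54$, and $z(AB)<z(B)$ with high probability for $\beta\ge4.1$.

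## VI. Conclusions

We have determined what LZ77 retains of a first text while it compresses a second one. By (12), the cost of $B$ stops measuring the relative entropy at $L_B=L_A^\alpha$, as predicted in [8]. The gain, however, continues to count the words common to the two texts, each being worth on average about $1/\ln^2L$ phrases. For Gibbs sources this explains why compression distances still discriminate at equal lengths. It also shows that $\beta=1$ is the largest exponent of the probe length for which recognition works for all pairs.

The results are asymptotic, and they concern phrase counts with an unbounded window. The finite window and variable-length pointers of *gzip* are not treated. Theorem 1 allows any first text, but the source of the second must have no forbidden words, so the Lozi map of [8] is not covered. When that source has memory, Theorem 1 determines the gain only up to a constant factor. Finding the exact constant would give the recognition threshold for such sources as well.
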